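# An Exact Gain Threshold for Perfectly Private Consensus without Shared Secrets over Ideal Analog Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when exact average consensus can be private if the agents share no secret in advance. The agents obey differential equations and transmit linear functions of their states with additive perturbations. The links are noiseless and delay-free and form a strongly connected digraph. The attackers are passive, with unlimited precision and computing power. The answer depends only on the bound $\ell(t)$ allowed for the Lipschitz constant of the dynamics. If $\ell$ is integrable immediately after every instant and the initial states are independent, then under every exact algorithm the signals crossing a cut determine the sum of the initial states on each side. An eavesdropper then obtains every initial state. If this integrability fails at even one instant, there is an algorithm that is almost surely exact in finite time and reveals nothing beyond the average to any coalition of agents, even one that taps every link. The construction applies to every continuous function of the private data, including the maximum, the median and the minimizer of a sum of strongly convex costs. It uses exact real arithmetic, and its privacy does not survive sampling or link delays.

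## I. Introduction

Average consensus lets a network compute the mean of its initial states through local communication. These states may be opinions, costs or measurements that their owners wish to conceal. Ideally, an algorithm would return the exact average and disclose nothing else, either to curious agents or to an eavesdropper.

Existing methods approach this goal at different prices. Encryption [2] needs computational assumptions, and differential privacy [3] gives up exactness. Correlated perturbations [4]–[6] keep the average exact but need conditions on the attacker's position in the graph. Xiong and Li [1] add edge-based perturbations during a finite scrambling phase, in discrete and continuous time. Their algorithm protects an agent from one curious agent unless the latter is its only neighbor. Against an eavesdropper, it relies on a gain that all agents know and the eavesdropper does not. A hidden global condition plays this role in [6], and hidden weights do so in [7]. This raises the question of whether the shared secret and the honest neighbor are necessary.

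For algorithms that proceed in rounds, they are. Independent parties remain independent given their messages [8], [9]. Exact averaging discloses the sum over each component of honest agents [10]. Exact maximum and median computations disclose order information [11], and most Boolean functions cannot be computed privately against a curious majority [12].

Continuous time is less well understood, because there is no first message at which to start an induction. Key agreement through analog circuits or feedback was proposed in [13], [14]. Bennett and Riedel [15] traced the apparent security of [13] to a quasi-static model that omits transients, and gave an impossibility argument for electromagnetic waves. To our knowledge, the question has remained open for the coupled differential equations used in consensus theory, where there is no propagation delay and the attacker sees the entire trajectory.

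In this paper, we answer the question for such systems. Specifically, let $\ell(t)$ bound the Lipschitz constant of the agents' vector fields.

1. If $\ell$ is integrable immediately after every instant, the two sides of every cut remain independent given the signals crossing it. Both limitations of [1] then hold for all exact algorithms in the model, including nonlinear and asymptotic ones (Theorems 1 and 2).
2. For every other $\ell$, both limitations disappear. Every continuous function can be computed almost surely, with perfect privacy, on every strongly connected digraph (Theorems 3 and 4).

Compared with [1], [4]–[7], the second result needs no hidden parameter, private link or honest neighbor, and it allows internal and external attackers to collude. It also shows that the impossibility results [8]–[12] do not extend to all causal continuous-time systems.

The construction draws on several earlier ideas. Alpern and Schneider [16] obtained secrecy by hiding who contributed which value, assuming an anonymous channel. Tsirelson [17] showed that causal equations with no first step can have unexpected information structures. Unbounded gains appear in prescribed-time control [18], though at the end of an interval. Hiding a nonzero sum by randomization is standard in secure computation [19]. The new ingredient is a causal feedback law whose unique solution has no transient to observe.

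Section II gives the model. Sections III and IV prove the two halves of the result. Section V presents an explicit voting example, and Section VI concludes.

## II. Problem Formulation

Consider $N\ge2$ agents on a digraph $\mathcal G=(\mathcal V,\mathcal E)$, where $(i,j)\in\mathcal E$ means that $i$ transmits to $j$.

**Assumption 1.** The graph is strongly connected. Its links carry real vector signals without noise or delay.

Agent $i$ holds a private datum $x_i$ in a complete separable metric space $\mathcal X_i$. The task is to compute $F(\mathbf x)\in\mathbb R^d$, where $\mathbf x=(x_1,\dots,x_N)$. In average consensus, $x_i\in\mathbb R$ is the initial state and $F(\mathbf x)=\frac1N\sum_i x_i$. Agent $i$ also draws a random seed $\rho_i$ in a standard Borel space. Write $\theta_i=(x_i,\rho_i)$.

**Assumption 2.** The seeds are independent of each other and of the data. Their laws, the graph and the algorithm are public.

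An algorithm has one or more stages, starting at public times $0=T_0<T_1<\cdots$ with no finite accumulation point. In the stage starting at $T_k$, let $I_i$ consist of $\theta_i$ and of agent $i$'s states and received signals before $T_k$. The agent sets its finite-dimensional state $z_i(T_k)$ as a function of $I_i$, and then runs

$$
\dot z_i=f_i(t,I_i,z_i,y_i^{in}),\qquad
y_i^{(j)}=C_i^{(j)}z_i+p_i^{(j)}(t,I_i). \tag{1}
$$

Here $y_i^{(j)}$ is the signal on edge $(i,j)$, and $y_i^{in}$ collects the signals entering $i$. The matrices $C_i^{(j)}$ are public and constant within a stage. All maps are Borel, $p_i^{(j)}$ is continuous in $t$ within a stage, and $f_i(\cdot,I_i,0,0)$ is locally integrable. The agent's estimate $\hat F_i(t)$ is any Borel function of what it has seen up to time $t$.

Solutions are locally absolutely continuous within each stage. We require that, for every $\mathbf x$ and almost all seeds, the network has a unique solution, depending measurably on the data and seeds. The algorithm is *exact* if, for every $\mathbf x$, all estimates converge to $F(\mathbf x)$ almost surely.

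**Definition 1.** A Borel function $\ell:[0,\infty)\to[0,\infty)$ is a *gain bound* of the algorithm if every $f_i(t,I_i,\cdot,\cdot)$ is $\ell(t)$-Lipschitz. The function $\ell$ is *singular* if there is a time $\tau\ge0$ such that

$$
\int_\tau^{\tau+h}\ell(t)\,dt=\infty\qquad\text{for all }h>0. \tag{2}
$$

Otherwise it is *regular*.

Constant bounds are regular. So are bounds that blow up just before a deadline and are constant afterwards. The bound $1/t$ is singular.

The algorithms of [1], with their gains made public, have regular bounds. Discrete-time algorithms are included by taking $f_i=0$ and placing the messages in $p_i^{(j)}$. The same device covers causal controllers with continuous outputs when all links have a fixed positive delay, using stages no longer than that delay.

An attacker consists of a possibly empty set $\mathcal C$ of honest-but-curious agents together with an eavesdropper. Its information set $\Phi_{\mathcal C}$ contains the data, seeds and states of the agents in $\mathcal C$, and the complete signals on all edges. We use the privacy notion of [5], with all links now exposed.

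**Definition 2.** An algorithm is *perfectly private* if, for every $\mathcal C\subseteq\mathcal V$, the law of $\Phi_{\mathcal C}$ depends on $\mathbf x$ only through $\mathbf x_{\mathcal C}$ and $F(\mathbf x)$.

Our goal is to find the gain bounds under which exactness and perfect privacy are compatible.

## III. Updating Rules with Regular Gain and Privacy Analysis

In this section the data $x_1,\dots,x_N$ are independent random variables with arbitrary laws. We write $X\perp X'\mid\mathcal F$ for conditional independence, and complete all $\sigma$-fields by null sets.

### A. Conditional Independence Across a Cut

We begin with the standard fact behind the discrete-time results [8], [9].

**Lemma 1.** Suppose that $\theta_A\perp\theta_B\mid\mathcal F$. Let $M_A$ be measurable with respect to $\sigma(\theta_A)\vee\mathcal F$, and $M_B$ with respect to $\sigma(\theta_B)\vee\mathcal F$. Then $\theta_A\perp\theta_B\mid\mathcal F\vee\sigma(M_A,M_B)$.

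Conditional independence is not preserved by uniform convergence of signals, so discretizing (1) and passing to the limit is not enough. Instead, we compare noise in the attacker's measurements with noise inside the feedback loop, and show that the two experiments are close in total variation.

**Lemma 2.** Let $\theta_A,\theta_B$ be independent. On $[0,T]$, consider

$$
\dot z_A=f_A(t,\theta_A,z_A,Y_B),\qquad Y_A=C_Az_A+p_A(t,\theta_A),
$$

where $z_A(0)$ is a function of $\theta_A$, and the same equations with $A$ and $B$ exchanged. Assume the regularity conditions of (1) and an integrable gain bound. Then $\theta_A$ and $\theta_B$ are independent given the path $Y=(Y_A,Y_B)$ on $[0,T]$.

**Proof.** Stack the equations as $\dot z=f(t,\theta,z,Y)$ and $Y=Cz+p\in\mathbb R^m$. Let $L(t)$ be an integrable Lipschitz bound for $f$. After the deterministic time change $t\mapsto\int_0^t(1+L)$, we may assume

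$$
|f(t,\theta,z,Y)-f(t,\theta,z',Y')|\le|z-z'|+|Y-Y'|. \tag{3}
$$

*Step 1: two experiments.* Fix $\lambda\ge2$, $\delta>0$ and an integer $n$. Put $\Delta=T/n$ and $s_k=k\Delta$. Let $e_0=0$, and let the increments

$$
e_{k+1}-e_k\sim\mathcal N(0,\delta^2e^{2\lambda s_k}\Delta\,\mathbf I_m)
$$

be independent of each other and of $\theta$. Then

$$
\mathbb E|e_k|^2\le\frac{m\delta^2}{2\lambda}e^{2\lambda s_k}. \tag{4}
$$

Let $P$ be the law of $(\theta,Z)$, where $Z=(Z_0,\dots,Z_n)$ and $Z_k=Y(s_k)+e_k$.

For any sequence $Z$, put $\bar Z(t)=Z_k$ on $[s_k,s_{k+1})$ and define

$$
\dot{\hat z}=f(t,\theta,\hat z,\bar Z),\qquad \hat z(0)=z(0),\qquad \hat Y=C\hat z+p.
$$

On $[0,s_{k+1}]$, the path $\hat Y_A$ depends only on $\theta_A$ and $Z_0,\dots,Z_k$, and likewise for $B$. Let $Q$ be the law of $(\theta,Z)$ when $Z_0=Y(0)$ and

$$
Z_{k+1}=Z_k+\hat Y(s_{k+1})-\hat Y(s_k)+e_{k+1}-e_k .
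$$

This is a protocol with finitely many rounds, in which each side generates its own noise coordinates. By Lemma 1, $\theta_A\perp\theta_B\mid Z$ under $Q$.

*Step 2: the experiments are close.* Fix $\theta$, put $\xi=\hat z-z$, and write $\|g\|_\lambda^2=\int_0^Te^{-2\lambda t}|g(t)|^2dt$. Since $\xi(0)=0$, Young's convolution inequality gives $\|\xi\|_\lambda\le\|\dot\xi\|_\lambda/\lambda$. Together with (3) and $\lambda\ge2$, this yields

$$
\|\dot\xi\|_\lambda\le2\|\bar Z-Y\|_\lambda .
$$

Let $o_n(\theta)$ be the largest oscillation of $Y$ on a grid interval. By (4),

$$
\mathbb E_P\big[\|\bar Z-Y\|_\lambda^2\mid\theta\big]\le T\Big(\frac{m\delta^2}{2\lambda}+o_n(\theta)^2\Big).
$$

Given $\theta,Z_0,\dots,Z_k$, the next sample is Gaussian in both experiments, with the same covariance. The means differ by $C\int_{s_k}^{s_{k+1}}\dot\xi\,dt$, because the perturbation $p$ cancels. The chain rule for relative entropy and the Cauchy–Schwarz inequality give

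$$
\begin{aligned}
D(P_{Z|\theta}\|Q_{Z|\theta})
&\le\frac{\|C\|^2e^{2\lambda\Delta}}{2\delta^2}\,\mathbb E_P\big[\|\dot\xi\|_\lambda^2\mid\theta\big]\\
&\le\|C\|^2e^{2\lambda\Delta}T\Big(\frac m\lambda+\frac{2o_n(\theta)^2}{\delta^2}\Big).
\end{aligned}
$$

Since $Y$ is continuous, $o_n(\theta)\to0$. The law of $\theta$ is the same under $P$ and $Q$, so Pinsker's inequality and bounded convergence imply

$$
\limsup_{n\to\infty}\|P-Q\|_{TV}\le\|C\|\sqrt{\frac{Tm}{2\lambda}} .
$$

This bound does not involve $\delta$. Also, Doob's inequality gives $\mathbb E\max_k|e_k|^2\le2m\delta^2e^{2\lambda T}/\lambda$ for every $n$.

Choose first $\lambda$ large, then $\delta$ small, and then $n$ large. We obtain a sequence of experiments along which $\varepsilon:=\|P-Q\|_{TV}\to0$ and the linear interpolation $\tilde Z$ of $Z$ converges uniformly to $Y$ in $P$-probability.

*Step 3: passage to the limit.* Let $\psi$ be a $[0,1]$-valued function of $\theta$, and write $\mathbb E[\psi\mid Y]=\Psi(Y)$. Under $P$ the noise is independent of $\theta$, so $\mathbb E_P[\psi\mid Z]=\mathbb E_P[\Psi(Y)\mid Z]$. For every bounded continuous $\Psi'$ on path space,

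$$
\big\|\Psi(Y)-\mathbb E_P[\psi\mid Z]\big\|_2
\le\|\Psi(Y)-\Psi'(\tilde Z)\|_2\longrightarrow\|\Psi(Y)-\Psi'(Y)\|_2 .
$$

Such functions are dense in $L^2$. Hence

$$
\mathbb E_P[\psi\mid Z]\to\mathbb E[\psi\mid Y]\quad\text{in }L^2. \tag{5}
$$

Next, take any $[0,1]$-valued version of $\mathbb E_Q[\psi\mid Z]$. Multiply $\psi-\mathbb E_Q[\psi\mid Z]$ by the sign of $\mathbb E_P[\psi\mid Z]-\mathbb E_Q[\psi\mid Z]$. The product lies in $[-1,1]$ and has mean zero under $Q$. Its mean under $P$ is therefore at most $2\varepsilon$, that is,

$$
\mathbb E_P\big|\mathbb E_P[\psi\mid Z]-\mathbb E_Q[\psi\mid Z]\big|\le2\varepsilon .
$$

Apply this to $[0,1]$-valued functions $\psi_A(\theta_A)$ and $\psi_B(\theta_B)$, and to their product. Conditional independence under $Q$ gives

$$
\mathbb E_P\big|\operatorname{Cov}_P(\psi_A,\psi_B\mid Z)\big|\le6\varepsilon. \tag{6}
$$

By (5) and (6), $\operatorname{Cov}(\psi_A,\psi_B\mid Y)=0$ for all such $\psi_A,\psi_B$. ∎

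Now split $\mathcal V$ into nonempty sets $A$ and $B$, with private variables $\theta_A$ and $\theta_B$. Let $\mathcal F_t$ be generated by the signals up to time $t$ on the edges between $A$ and $B$, in both directions.

**Theorem 1.** Under Assumptions 1 and 2, suppose that the data are independent and the algorithm has a regular gain bound. Then, for every $t\in[0,\infty]$:

1. $\theta_A\perp\theta_B\mid\mathcal F_t$.
2. The states and transmitted signals of the agents in $A$ up to time $t$ are $\sigma(\theta_A)\vee\mathcal F_t$-measurable, and likewise for $B$.

**Proof.** Suppose that one of the claims fails at a finite time, and let $\tau$ be the infimum of such times. Let $\mathcal F_{\tau-}$ be generated by the cut signals strictly before $\tau$. Then $\theta_A\perp\theta_B\mid\mathcal F_{\tau-}$, by martingale convergence if $\tau>0$ and by independence if $\tau=0$.

If $\tau$ is interior to a stage, continuity gives both claims at $\tau$. If $\tau$ starts a stage, each side's new states and signal values are functions of its own private variables and the earlier cut signals. Lemma 1 then gives both claims at $\tau$.

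Choose $h>0$ such that $[\tau,\tau+h]$ lies within one stage and $\ell$ is integrable on it. Condition on the cut signals up to $\tau$. Almost surely, under this conditional law, $\theta_A$ and $\theta_B$ are independent. Moreover, $I_i$ and $z_i(\tau)$ are functions of $\theta_A$ for $i\in A$, and of $\theta_B$ for $i\in B$.

Substitute the signals internal to each side into (1). This gives two systems of the form in Lemma 2, whose gain is bounded by a constant multiple of $\ell$. That lemma proves claim 1 for every $t\in[\tau,\tau+h]$. Picard iteration for each side, with the cut signals as inputs, proves claim 2 on the same interval. This contradicts the definition of $\tau$.

The case $t=\infty$ follows by martingale convergence. ∎

### B. Privacy Disclosure to Internal and External Attackers

**Theorem 2.** Under the assumptions of Theorem 1, every exact average consensus algorithm makes $S_A=\sum_{i\in A}x_i$ almost surely a function of the signals between $A$ and $B$. In particular:

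1. An eavesdropper on the edges incident to agent $i$ obtains $x_i$.
2. A nonempty coalition $\mathcal C$, without any eavesdropping, obtains the sum over each weakly connected component of $\mathcal G-\mathcal C$.

If the data have finite variance, then even without exactness,

$$
\mathbb E\big|S_A-\mathbb E[S_A\mid\mathcal F_t]\big|^2\le N^2\,\mathbb E\big|\hat F_j(t)-F(\mathbf x)\big|^2,\qquad j\in B. \tag{7}
$$

**Proof.** Fix $j\in B$. By Theorem 1, the variable

$$
N\hat F_j(t)-\sum_{i\in B}x_i \tag{8}
$$

is $\sigma(\theta_B)\vee\mathcal F_t$-measurable. Under exactness it converges to $S_A$. Therefore $\psi=\arctan S_A$ satisfies

$$
\psi=\mathbb E[\psi\mid\theta_B,\mathcal F_\infty]=\mathbb E[\psi\mid\mathcal F_\infty],
$$

where the second equality uses conditional independence. So $S_A$ is $\mathcal F_\infty$-measurable. For the two consequences, take $A=\{i\}$, or take $A$ to be a component of $\mathcal G-\mathcal C$.

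Finally, $\mathbb E[S_A\mid\mathcal F_t]=\mathbb E[S_A\mid\theta_B,\mathcal F_t]$. This estimate of $S_A$ is at least as good in mean square as (8), which proves (7). ∎

**Remark 1.** A component consisting of one agent gives the disclosure case of [1]. Theorem 2 shows that no redesign with regular gain removes this case under Assumption 2. It also shows that the secret gain of [1] cannot be replaced by private perturbations, nonlinear dynamics or a longer scrambling phase. By (7), a small consensus error allows only a small error in the attacker's estimate.

## IV. Privacy Preserving Updating Rule with Singular Gain and Privacy Analysis

In this section $\ell$ is singular and $F:\prod_i\mathcal X_i\to\mathbb R^d$ is continuous. No prior on the data is assumed. After a coordinatewise homeomorphism, we may suppose that $F$ takes values in $(0,1)^d$.

The algorithm has two parts. Each agent first turns its datum into a private random constraint on a number $u\in[0,1]$. The constraints have one common solution, which encodes $F(\mathbf x)$ and is otherwise random. A feedback law then solves the constraints without a transient.

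*The constraints.* Let $\mathcal K=\{0,1\}^{\mathbb N}$, and let $\operatorname{val}:\mathcal K\to[0,1]$ evaluate a binary expansion. Call $\omega=(\omega_0,\dots,\omega_d)\in\mathcal K^{d+1}$ *correct for* $\mathbf x$ if

$$
F_l(\mathbf x)=2\operatorname{val}(\omega_l)-\operatorname{val}(\omega_0),\qquad l=1,\dots,d. \tag{9}
$$

The incorrect pairs $(\omega,\mathbf x)$ form an open set. Write it, publicly, as a countable union of boxes $O_0^n\times O_1^n\times\cdots\times O_N^n$, $n\in\mathbb N$. Here $O_i^n\subseteq\mathcal X_i$ is open, and $O_0^n$ is specified by finitely many digits of $\omega$. Define

$$
b_0^n(\omega)=\mathbf 1\{\omega\notin O_0^n\},\qquad b_i^n=\mathbf 1\{x_i\notin O_i^n\}.
$$

Fix a prime $q>N+1$. Then $\omega$ is correct if and only if

$$
b_0^n(\omega)+b_1^n+\cdots+b_N^n\ne0\quad\text{in }\mathbb F_q,\quad\text{for all }n. \tag{10}
$$

Let $\mathbb H=\mathbb F_q^{\mathbb N}$, with the uniform product measure. Agent $i$ draws independent uniform elements $a_i^n\in\mathbb H$, $n\in\mathbb N$. Agent 1 also draws a uniform $\nu\in\mathcal K$. These are the seeds. The *record* of agent $i$ is $(b_i^n,a_i^n)_n$, together with $\nu$ if $i=1$.

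A *certificate* consists of some $\omega\in\mathcal K^{d+1}$ and elements $\gamma^n,\eta_1^n,\dots,\eta_N^n\in\mathbb H$ such that

$$
\eta_1^n+\cdots+\eta_N^n=b_0^n(\omega)\gamma^n\qquad\text{for all }n. \tag{11}
$$

Agent $i$ *accepts* it if

$$
\eta_i^n+b_i^n\gamma^n=a_i^n\qquad\text{for all }n, \tag{12}
$$

and, when $i=1$, also $\omega_0=\nu$.

Records and certificates are countable arrays of symbols in $\{0,\dots,q-1\}$. List the symbols in a fixed order and read them as digits in base $q+1$. This is a continuous injective encoding into $[0,1]$. Let $r_i$ encode agent $i$'s record.

Let $\mathcal A_i\subseteq[0,1]^2$ consist of all pairs $(r,u)$ that encode an array of the form of agent $i$'s record and a certificate accepted with that array. This set is public. It is compact, because $b_0^n$ is continuous and all the conditions are closed.

*The feedback law.* All distances below use the maximum norm. Define the compact sets

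$$
\begin{aligned}
\mathcal Z&=\{(\mathbf r,u):(r_i,u)\in\mathcal A_i\text{ for all }i\},\\
\mathcal Z^{\pm}&=\{(\mathbf r,u)\in[0,1]^{N+1}:\ \pm(u-u')\ge0\text{ for some }(\mathbf r,u')\in\mathcal Z\}.
\end{aligned}
$$

They are nonempty by Lemma 3 below. The function

$$
g(\mathbf r,u)=\operatorname{dist}((\mathbf r,u),\mathcal Z^+)-\operatorname{dist}((\mathbf r,u),\mathcal Z^-)
$$

is 2-Lipschitz and satisfies $|g|\le1$.

Let $\mathcal D\subset\mathbb R^{2N+2}$ be the compact convex set of vectors $v=(u,\alpha,\mathbf w,\mathbf s)$ with $u,\alpha\in[0,1]$ and $0\le s_k\le w_k\le1$ for $k=1,\dots,N$. Put $\mu(v)=\min_kw_k$ and

$$
\Gamma(v)=\mu(v)\,g\big((s_k/w_k)_k,u\big),
$$

with $\Gamma(v)=0$ if $\mu(v)=0$. Agent $i$ uses the map $G_i:\mathcal D\to\mathcal D$ given by

$$
G_i(v)=\Big(\operatorname{sat}(u+\Gamma(v)),\ \frac{\alpha+\operatorname{dist}((r_i,u),\mathcal A_i)}2,\ \frac{\mathbf w+\alpha\mathbf e_i}2,\ \frac{\mathbf s+\alpha r_i\mathbf e_i}2\Big). \tag{13}
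$$

Here $\operatorname{sat}$ clips to $[0,1]$ and $\mathbf e_i$ is the $i$th unit vector. The only private quantity in $G_i$ is $r_i$.

The variable $u$ is a candidate solution, and $\alpha$ is an alarm raised when an agent rejects it. Under an alarm, the records spread through the ratios $s_k/w_k$, and $\Gamma$ corrects the candidate. We will show that the alarm is never raised along the unique solution.

Each $G_i$ is 5-Lipschitz in the maximum norm, apart from the extra term $u$ in its first component, and hence is 6-Lipschitz overall. To check the bound for $\Gamma$, suppose that $0<\mu(v')\le\mu(v)$. Then

$$
\mu(v')\Big|\frac{s_k}{w_k}-\frac{s_k'}{w_k'}\Big|\le|w_k-w_k'|+|s_k-s_k'|,
$$

so $|\Gamma(v)-\Gamma(v')|\le5\|v-v'\|_\infty$. If $\mu(v')=0$, use $|\Gamma(v)|\le\mu(v)$. Thus $\Lambda=6\sqrt{2N+2}$ is a Euclidean Lipschitz constant of $G_i$.

*The gain.* The agents stay idle until the time $\tau$ in (2), so assume $\tau=0$. Fix any $t_0>0$. By monotone convergence, there are times $t_0>t_1>\cdots\to0$ and constants $L_k$ with $\int_{t_{k+1}}^{t_k}\min(\ell,L_k)\,dt\ge1$. Set $c=\min(\ell,L_k)/\Lambda$ on $(t_{k+1},t_k]$, and

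$$
\phi(t)=\exp\Big(-\int_t^{t_0}c\Big).
$$

Then $\phi$ is nondecreasing and absolutely continuous on $[0,t_0]$. It satisfies $\phi(0)=0$, $\phi(t)>0$ for $t>0$, $\phi(t_0)=1$ and $\dot\phi=c\phi$.

Agent $i$ sends its state $y_i\in\mathbb R^{2N+2}$ to all its out-neighbors. A bar denotes the average over in-neighbors, so $\bar y_i=\sum_jm_{ij}y_j$ for an irreducible row-stochastic matrix $\mathbf M=[m_{ij}]$. With $\Pi_{\mathcal D}$ the Euclidean projection onto $\mathcal D$, the updating rule is

$$
\dot y_i=c(t)\phi(t)\,G_i\!\Big(\Pi_{\mathcal D}\frac{\bar y_i}{\phi(t)}\Big)\quad(0<t\le t_0),\qquad y_i(0)=0. \tag{14}
$$

Outside this interval the vector field is zero. The rule has the form (1), and its gain is at most $\Lambda c\le\ell$. Each agent is a static nonlinearity followed by an integrator. Its output is therefore a well-defined causal function of its input, and there is no algebraic loop.

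**Algorithm 1: Perfectly Private Consensus.**

*When $t=0$:*

1. Each agent draws its seed, computes $r_i$ and sets $y_i(0)=0$.

*When $0<t\le t_0$:*

2. Each agent transmits $y_i$ and updates it by (14).

*When $t\ge t_0$:*

3. Each agent decodes $\omega$ from the first coordinate of $y_i(t_0)$ and outputs the value given by (9).

### A. Exactness

**Lemma 3.** For every $\mathbf x$, almost surely, exactly one certificate is accepted by all agents. Its component $\omega^*$ is correct for $\mathbf x$ and is a function of $F(\mathbf x)$ and $\nu$.

**Proof.** Almost surely, $\sum_ia_i^n\ne0$ for every $n$, and none of the numbers $(F_l(\mathbf x)+\operatorname{val}(\nu))/2$ is dyadic. We work on this event. Summing (12) over the agents and using (11) gives

$$
\Big(b_0^n(\omega)+\sum_{i=1}^Nb_i^n\Big)\gamma^n=\sum_{i=1}^Na_i^n. \tag{15}
$$

Hence every commonly accepted certificate satisfies (10), so its $\omega$ is correct. Equation (9) and $\omega_0=\nu$ determine exactly one such $\omega^*$. Then (15) determines $\gamma^n$, and (12) determines $\eta_i^n$. Conversely, these values satisfy (11) and (12). ∎

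Let $u^*\in[0,1]$ encode this certificate, and put $v^*=(u^*,0,\mathbf 0,\mathbf 0)$.

**Lemma 4.** Suppose that $u^*$ is the only $u$ with $(\mathbf r,u)\in\mathcal Z$. Then $v_i\equiv v^*$ is the only solution of

$$
v_i'(\sigma)=-v_i(\sigma)+G_i(\bar v_i(\sigma)),\qquad i\in\mathcal V, \tag{16}
$$

that is defined and lies in $\mathcal D^N$ for all $\sigma\le0$.

**Proof.** Every $G_i$ fixes $v^*$, so this is a solution. Consider any solution with the stated property.

*Step 1: the auxiliary variables.* Across the agents, each coordinate other than $u$ obeys a linear equation $\zeta'=-\zeta+\frac12\mathbf M\zeta+\frac12\beta$ with bounded forcing $\beta$. Its only bounded solution on $(-\infty,0]$ is

$$
\zeta(\sigma)=\frac12\int_0^\infty e^{-h}e^{h\mathbf M/2}\beta(\sigma-h)\,dh. \tag{17}
$$

Zero forcing therefore gives $\zeta=0$. Constant, nonnegative, nonzero forcing gives a constant $\zeta$ with all entries positive, because $\mathbf M$ is irreducible.

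For each $k$, the vector $(s_{ik}-r_kw_{ik})_i$ obeys this equation with zero forcing. Thus $s_{ik}=r_kw_{ik}$, and

$$
\Gamma(\bar v_i)=\mu(\bar v_i)\,g(\mathbf r,\bar u_i).
$$

If $u<u^*$, then $(\mathbf r,u)\in\mathcal Z^-\setminus\mathcal Z^+$, while $(\mathbf r,u^*)\in\mathcal Z^+$. Hence $0<g(\mathbf r,u)\le u^*-u$. Similarly, $u^*-u\le g(\mathbf r,u)<0$ if $u>u^*$, and $g(\mathbf r,u^*)=0$. The errors $\epsilon_i=u_i-u^*$ therefore satisfy

$$
\epsilon_i'=-\epsilon_i+\chi_i,\qquad\chi_i=(1-\kappa_i)\bar\epsilon_i,\qquad0\le\kappa_i\le1, \tag{18}
$$

where $\kappa_i>0$ whenever $\mu(\bar v_i)>0$ and $\bar\epsilon_i\ne0$.

*Step 2: a Lyapunov function.* Let $\pi$ be a positive vector with $\pi^T\mathbf M=\pi^T$, and put $V=\sum_i\pi_i|\epsilon_i|^2$. We have

$$
V=\sum_i\pi_i\Big(|\bar\epsilon_i|^2+\sum_jm_{ij}|\epsilon_j-\bar\epsilon_i|^2\Big).
$$

Using $2\epsilon_i(\chi_i-\epsilon_i)=|\chi_i|^2-|\epsilon_i|^2-|\chi_i-\epsilon_i|^2$, we obtain

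$$
V'=-\sum_i\pi_i\Big(|\chi_i-\epsilon_i|^2+\big(|\bar\epsilon_i|^2-|\chi_i|^2\big)+\sum_jm_{ij}|\epsilon_j-\bar\epsilon_i|^2\Big)\le0. \tag{19}
$$

Since $V$ is bounded, it has a limit $V_-$ as $\sigma\to-\infty$, and $V\le V_-$ everywhere.

*Step 3: the limit is zero.* By the Arzelà–Ascoli theorem, a subsequence of the shifts $v(\cdot-n)$ converges locally uniformly to a solution of (16) in $\mathcal D^N$ on which $V\equiv V_-$. Steps 1 and 2 apply to this solution, and all three terms in (19) vanish. With (18), this gives

$$
\epsilon_i=\chi_i=\bar\epsilon_i=\epsilon_j\qquad\text{for every }(j,i)\in\mathcal E.
$$

So all the errors equal one constant $\epsilon$.

Suppose that $\epsilon\ne0$. Then $(r_i,u^*+\epsilon)\notin\mathcal A_i$ for some $i$. The forcing of the alarms is thus constant, nonnegative and nonzero. By (17), all $\alpha_i$ are positive constants, and then so are all $w_{ik}$. Hence $\kappa_i>0$, which contradicts $\chi_i=\bar\epsilon_i\ne0$. Therefore $V_-=0$.

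It follows that $u_i\equiv u^*$ in the original solution. Equation (17) now gives $\alpha_i\equiv0$, and then $\mathbf w_i\equiv\mathbf s_i\equiv\mathbf 0$. ∎

**Theorem 3.** Under Assumptions 1 and 2, let $F$ be continuous and $\ell$ singular. For every $\mathbf x$, almost surely, (14) has the unique solution

$$
y_i(t)=\phi(t)\,(u^*,0,\mathbf 0,\mathbf 0),\qquad i\in\mathcal V,\quad0\le t\le t_0. \tag{20}
$$

In particular, Algorithm 1 has gain bound $\ell$ and almost surely gives every agent $F(\mathbf x)$ at time $t_0$.

**Proof.** Work on the event of Lemma 3. Substitution shows that (20) is a solution.

Let $y$ be any solution. Since $G_i$ takes values in $\mathcal D$, we have $\|y_i(t)-y_i(t')\|_\infty\le|\phi(t)-\phi(t')|$. Thus $y_i=\Xi_i\circ\phi$ for a Lipschitz function $\Xi_i$ on $[0,1]$. A change of variables gives

$$
\Xi_i(\varphi)=\int_0^\varphi G_i\big(\Pi_{\mathcal D}(\bar\Xi_i(\xi)/\xi)\big)\,d\xi .
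$$

By convexity, $\Xi_i(\varphi)/\varphi\in\mathcal D$, so the projection is inactive. Hence $v_i(\sigma)=e^{-\sigma}\Xi_i(e^\sigma)$ solves (16) in $\mathcal D^N$ for all $\sigma\le0$. Lemma 4 gives (20), and Lemma 3 shows that the decoded value is correct. ∎

**Remark 2.** In the time scale $\sigma=\log\phi(t)$, the network has already run for infinitely long at every $t>0$. This is why no transient remains, and it is the only use of (2).

The signals and control inputs need not be large. If $\ell$ permits $\phi(t)=e^{1-t_0/t}$, the signals are $C^\infty$ on $[0,t_0]$ and the vector field there is bounded and continuous. It is also Hölder continuous in the signals, uniformly in time, with every exponent $\beta\in(0,1)$, because $\dot\phi\,\phi^{-\beta}$ is bounded. Thus Lemma 2 fails if "Lipschitz" is weakened to "Hölder".

### B. Privacy Preservation Against Colluding Agents and Eavesdroppers

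**Lemma 5.** The law of $u^*$ depends on $\mathbf x$ only through $F(\mathbf x)$.

**Proof.** By Lemma 3, this holds for $\omega^*$. Fix $\mathbf x$ and condition on $\nu$. For each $n$, eliminate $\eta_N^n$ using (11). Equations (12) then define a linear map

$$
(\gamma^n,\eta_1^n,\dots,\eta_{N-1}^n)\longmapsto(a_1^n,\dots,a_N^n),
$$

which applies one $N\times N$ matrix over $\mathbb F_q$ at every symbol position. By (10), (12) and (15), this matrix is invertible.

The $a_i^n$ are independent and uniform. Therefore the variables $\gamma^n,\eta_1^n,\dots,\eta_{N-1}^n$, $n\in\mathbb N$, are independent and uniform, whatever the bits $b_i^n$ are. These variables and $\omega^*$ determine the certificate through the public relation (11). ∎

**Theorem 4.** Under the assumptions of Theorem 3, Algorithm 1 is perfectly private.

**Proof.** By (20), all signals and states are almost surely fixed functions of $u^*$. Each agent's seed is a function of its own datum and $u^*$, since $a_i^n=\eta_i^n+b_i^n\gamma^n$ and $\nu=\omega_0^*$. Hence $\Phi_{\mathcal C}$ is almost surely a fixed Borel function of $(\mathbf x_{\mathcal C},u^*)$. The claim follows from Lemma 5. ∎

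Combining the two sections gives the threshold.

**Theorem 5.** Under Assumptions 1 and 2, the following are equivalent for a Borel function $\ell:[0,\infty)\to[0,\infty)$ and algorithms of the form (1).

1. The function $\ell$ is singular.
2. Every continuous $F$ has an exact, perfectly private algorithm with gain bound $\ell$.
3. For independent initial states uniform on $[0,1]$, some exact average consensus algorithm with gain bound $\ell$ prevents an eavesdropper on all links from almost surely recovering all initial states.

**Proof.** Theorems 3 and 4 show that 1 implies 2. Under 2, the signals of the averaging algorithm are independent of $\mathbf x$ given the average. Since $N\ge2$, the average does not determine $\mathbf x$, so 3 holds. Theorem 2 shows that 3 fails when $\ell$ is regular. ∎

**Remark 3.** The maximum and the median are continuous. Algorithm 1 therefore avoids the disclosures that are unavoidable for round-based algorithms [11].

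The extension to distributed optimization suggested in [1] also follows. Let $\mathcal X_i$ be the set of 1-strongly convex functions on $\mathbb R^d$, with the topology of locally uniform convergence. The minimizer of their sum is continuous. It can thus be computed while revealing nothing else about the costs.

**Remark 4.** The exceptional null set in Theorem 3 cannot be removed. Suppose that every solution, for every choice of seeds, returned the average. Given two executions with the same signals, replace agent $i$ in the first by agent $i$ from the second. This is again a solution, and the other agents' outputs do not change. So $x_i$ must be the same in both executions. In Algorithm 1, a replacement that changes the average always produces exceptional seeds.

**Remark 5.** Algorithm 1 is an existence result in the ideal model. It uses exact real numbers, and we make no claim about the cost of evaluating (13). A sampled or delayed implementation has a regular gain bound, so (7) applies to it. This agrees with the conclusion of [15] for physical transmission lines.

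## V. An Illustrative Example

For binary initial states, the mechanism has a simple explicit form. Let $x_i\in\{0,1\}$. Agent $i$ draws $\rho_i$ uniformly from $(0,1)$ and sets $r_i=(x_i+\rho_i)/2$. Identify $u\in\mathbb R^N$ with the polynomial $P_u(X)=X^N+u_1X^{N-1}+\cdots+u_N$, and define the compact convex set

$$
H_i=\{u\in[-2^N,2^N]^N:P_u(r_i)=0\}.
$$

The agents run a version of projected consensus [20] with gain $1/t$:

$$
\dot y_i=\Pi_{H_i}(\bar y_i/t),\qquad y_i(0)=0,\qquad0<t\le1. \tag{21}
$$

Almost surely the $r_i$ are distinct. Then $\bigcap_iH_i=\{u^*\}$, where $P_{u^*}(X)=\prod_i(X-r_i)$.

The unique solution of (21) is $y_i(t)=tu^*$. Indeed, in the time $\sigma=\log t$, the bounded errors $\epsilon_i=y_i/t-u^*$ satisfy (19) with $\chi_i=\Pi_{H_i}(\bar y_i/t)-u^*$. Here $|\chi_i|\le|\bar\epsilon_i|$, with equality only if $\bar y_i/t\in H_i$. The limiting solution in Step 3 of Lemma 4 is therefore a common point of all the $H_i$, so $V_-=0$.

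The signals thus reveal exactly the unordered set $\{r_1,\dots,r_N\}$. The number of its elements above $1/2$ is $\sum_ix_i$. After a coalition removes its own values, the law of the remaining set depends only on the sum of the remaining votes. Hence (21) is perfectly private.

For instance, take the path $1\leftrightarrow2\leftrightarrow3$, with agent 2 curious. This is the configuration in which the algorithms of [1] disclose both other states. For $\mathbf x=(0,1,1)$ and $\mathbf r=(0.2,0.9,0.6)$, every link carries

$$
y(t)=t\,(-1.7,\ 0.84,\ -0.108).
$$

The execution with $\mathbf x=(1,1,0)$ and $\mathbf r=(0.6,0.9,0.2)$ gives agent 2 the same information. Agent 2 sees every link and learns the average $2/3$, but learns nothing about which neighbor voted 1.

## VI. Conclusions

For agents of the form (1) on ideal links, one integrability condition on the gain decides whether exact consensus can be private without shared secrets. With a regular gain and independent initial states, every cut discloses the sums on its two sides. With a singular gain, every continuous function can be computed almost surely with perfect privacy against all passive coalitions and eavesdroppers. Causality alone therefore does not imply the known privacy limits of consensus, whereas a regular gain bound does. The exact modulus of continuity at which this changes, between the Lipschitz and Hölder classes, and the case of active attackers remain open.
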